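# A Threshold for Mixed Equilibrium Payoffs in the Alternating Gold and Mines Game with Odd Capabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Rinard, and Yang gave a closed form for the pure equilibrium payoffs of the two-player Mixed Gold and Mines Game. It takes at most two values for each capability profile. We study how far this result extends to mixed equilibria of the same game, with $4M$ resources and odd capabilities between $3$ and $2M-1$. The best and worst payoffs still have closed forms, but the full payoff set has a threshold. If the larger capability exceeds $2M/3+1$, there are $O(M^5)$ payoff pairs, each determined by a fraction with denominator at most $8M^2$. If it is at most $2M/3-7$, the largest denominator is $2^{\Theta(M)}$. If it is at most $2M/3-4\sqrt M$, there are $2^{\Omega(\sqrt M)}$ payoff pairs, so no formula with a bounded number of polynomially bounded integer parameters can list them.

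## 1 Introduction

A capability transfer function records the equilibrium payoffs of a game as the players' strategy spaces grow. Jia, Rinard, and Yang [1] introduced it, building on their study of capability in congestion games [6]. They define it for both pure and mixed Nash equilibria, and compute the pure version for the two-player Mixed Gold and Mines Game (MGMG). The word "mixed" in this name refers to unequal capabilities. Their answer is a formula with one binary parameter.

We keep the game unchanged and ask how far such a formula extends to mixed equilibria, which to our knowledge have not been analyzed for this game. A player needs capability $2M+1$ to collect all gold and avoid all mines. For odd capabilities from $3$ to $2M-1$, we find a threshold at about one third of this value. If either player is above it, there are polynomially many equilibrium payoffs. If both are sufficiently far below it, there are $2^{\Omega(\sqrt M)}$. This happens even when both players have capability three, and hence only $O(M^2)$ pure strategies.

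Specially designed bimatrix games are known to have complicated equilibria. Von Stengel [5] constructs rank-one games with exponentially many equilibria. Orzech and Rinard [3] treat the common denominator of a mixed strategy as a capability and construct games in which it must be exponentially large. In our setting the payoff matrix cannot be designed: the layout is fixed and periodic, and every resource pays one of three amounts.

Section 2 specifies the kind of closed form that we rule out. Section 3 states and proves the threshold theorem.

## 2 Capability Transfer Functions and Closed Forms

We recall the two-player case of the definitions in [1].

**Definition 1.** Let $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ be finite strategy spaces, where a player with capability $C$ chooses from $\mathcal L_C$. The *pure capability transfer function* maps $(C_A,C_B)$ to the set of payoff pairs of pure Nash equilibria. The *mixed capability transfer function* $F(C_A,C_B)$ is the set of expected payoff pairs of Nash equilibria in which the players choose distributions over $\mathcal L_{C_A}$ and $\mathcal L_{C_B}$.

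Since we prove a lower bound, we use a permissive notion of closed form.

**Definition 2.** Let $F_M\subseteq\mathbb R^2$ be a family of sets indexed by the size $M\ge2$ of a game. The family has an *$\ell$-parameter form*, where $\ell$ may depend on $M$, if there are a function $\Phi$ and a constant $c$ such that every element of $F_M$ equals $\Phi(M,j_1,\ldots,j_\ell)$ for some integers $|j_i|\le M^c$.

The function $\Phi$ is arbitrary, and it may also take values outside $F_M$. An $\ell$-parameter form implies
$$|F_M|\le(2M^c+1)^\ell. \tag{1}$$

**Example 1.** Theorem 1 of [1] expresses the pure equilibrium payoffs of MGMG through floors, minima, and a parameter $t\in\{0,1\}$. It is a one-parameter form, however the capabilities depend on $M$.

## 3 Mixed Gold and Mines Game with Randomized Strategies

An instance of MGMG [1] has a size $M$, payoff parameters $0<\rho<1$ and $\mu<0$, and capabilities $C_A,C_B$.

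**Resource Layout:** There are two lines, numbered $0$ and $1$. Each location $i\in\{0,\ldots,4M-1\}$ holds one resource, on line $(i+1)\bmod2$. It is a gold site if $i\bmod4\in\{0,1\}$ and a mine otherwise.

**Game Objective:** A gold site pays $1$ to a player who covers it alone, and $\rho$ to each player if both cover it. A mine pays $\mu$ to each player who covers it. Players maximize their expected totals.

**Strategy Space:** A pure strategy is a function $f:\{0,\ldots,4M-1\}\to\{0,1\}$. It covers the resource at $i$ if that resource lies on line $f(i)$. Let $\operatorname{Seg}(f)$ count the maximal intervals on which $f$ is constant. Then $\mathcal L_C=\{f:\operatorname{Seg}(f)\le C\}$.

Throughout, the capabilities are odd:
$$C_A=2a+1,\qquad C_B=2b+1,\qquad 1\le a,b<M.$$
We write
$$
\begin{aligned}
u_A^0&=a(\rho-\mu)-b(1-\rho)+(1+\mu)M,\\
u_B^0&=b(\rho-\mu)-a(1-\rho)+(1+\mu)M,\\
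\Delta&=M-3\max(a,b).
\end{aligned}
$$
For these capabilities and $\rho<-\mu<1$, Theorem 1 of [1] says that $(u_A^0,u_B^0)$ is the only pure equilibrium payoff. Our main theorem describes the mixed equilibrium payoffs.

**Theorem 1.** *Let $0<\rho<1$, $\mu<0$, and $1\le a,b<M$. There is a finite set $\mathcal V$ of rational numbers, depending only on $M,a,b$, such that*
$$F(2a+1,2b+1)=\left\{\left(u_A^0-(1-\rho)\omega,\;u_B^0-(1-\rho)\omega\right):\omega\in\mathcal V\right\}.$$
*Let $D$ be the largest denominator, in lowest terms, of an element of $\mathcal V$.*

1. *For every $\Delta$,*
$$\min\mathcal V=0,\qquad \max\mathcal V=\frac{(M-a)(M-b)}{2M},\qquad D\le 8^M\sqrt{2M}.$$
2. *If $\Delta<0$, that is, $\max(C_A,C_B)>2M/3+1$, then*
$$D\le8M^2\qquad\text{and}\qquad|\mathcal V|=O(M^5).$$
3. *If $\Delta\ge12$, that is, $\max(C_A,C_B)\le2M/3-7$, then*
$$D\ge\frac{2^{M/9}}{5M}\qquad\text{and}\qquad|\mathcal V|\ge2^{\min\left(\Delta/8,\ \sqrt{M/3}\right)-7}.$$

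Thus the largest denominator passes from $O(M^2)$ to $2^{\Theta(M)}$ within a capability window of constant width. Together with (1), the theorem gives the following.

**Corollary 1.** *Fix $0<\rho<1$ and $\mu<0$, and let $1\le a,b<M$ depend on $M$.*

- *If $\Delta<0$ for all $M$, then $F(2a+1,2b+1)$ has a two-parameter form, given by the numerator and denominator of $\omega$.*
- *If $\Delta/\log M\to\infty$, then no bounded number of parameters suffices.*
- *If $\Delta\ge\sqrt M$ for all large $M$, as for $F(3,3)$, then $\Omega(\sqrt M/\log M)$ parameters are necessary.*

Section 3.1 reduces MGMG to a game on a cycle and identifies the only local configuration that can produce large denominators. Section 3.2 constructs equilibria below the threshold. Section 3.3 derives Theorem 1.

### 3.1 Characteristics of mixed Nash equilibria

We use the following notation.

- Let $n=2M$. The *cycle* has vertex set $\mathbb Z_n$, and its edge $k$ joins vertices $k$ and $k+1$.
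- *Block* $k\in\mathbb Z_n$ consists of locations $2k-1$ and $2k$ modulo $4M$. It holds one gold site and one mine, on different lines.
- The strategy $f^*$ equals $1$ on even blocks and $0$ on odd blocks. It covers all gold and no mines.
- For $S\subseteq\mathbb Z_n$, the strategy $f_S$ equals $1-f^*$ on the blocks in $S$ and $f^*$ elsewhere. On a block in $S$ it misses the gold and covers the mine.
- For an integer $1\le d\le M$, let
$$P_d=\Big\{p\in\mathbb R_{\ge0}^{\mathbb Z_n}:\ p_k+p_{k+1}\le1\text{ for all }k,\ \ \sum_kp_k=d\Big\}.$$

We begin with a version of Lemma 1 of [1] for a randomizing opponent.

**Lemma 1.** *Against any mixed strategy, every pure best response in $\mathcal L_{2a+1}$ is $f_S$ for an independent set $S$ of the cycle with $|S|=M-a$.*

*Proof.* Call $i\in\mathbb Z_{4M}$ a *switch* of $f$ if $f(i)\ne f(i+1)$, reading locations cyclically. The number of switches is even, and it equals $\operatorname{Seg}(f)-1$ or $\operatorname{Seg}(f)$. Hence $f\in\mathcal L_{2a+1}$ exactly when $f$ has at most $2a$ switches.

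Every gold site has positive expected value and every mine has negative value. Correcting $f$ to agree with $f^*$ at further locations therefore strictly increases the payoff.

If $f$ is not constant on a block, correcting the one wrong location removes a switch and creates at most one. If $f$ is wrong on two adjacent blocks, correcting one of them removes the switch between them and creates at most one. So a best response is $f_S$ with $S$ independent. It has $n-2|S|$ switches, which gives $|S|\ge M-a$. If the inequality were strict, we could correct one more block. ∎

Call $(p,q)\in P_{M-a}\times P_{M-b}$ an *equilibrium pair* if $p$ minimizes $\langle\cdot,q\rangle$ over $P_{M-a}$ and $q$ minimizes $\langle p,\cdot\rangle$ over $P_{M-b}$. Its *overlap* is $\omega=\langle p,q\rangle$. We define $\mathcal V$ as the set of overlaps of equilibrium pairs.

**Lemma 2.** *With this set $\mathcal V$, the expression for $F(2a+1,2b+1)$ in Theorem 1 holds.*

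*Proof.* Suppose A plays $f_S$ and B plays $f_T$, where $|S|=M-a$ and $|T|=M-b$. Then A receives
$$\rho\,(n-|S\cup T|)+|T\setminus S|+\mu|S|=u_A^0-(1-\rho)|S\cap T|,$$
and B receives $u_B^0-(1-\rho)|S\cap T|$. If the players randomize with marginals $p_k=\Pr[k\in S]$ and $q_k=\Pr[k\in T]$, then the expectation of $|S\cap T|$ is $\langle p,q\rangle$.

By Lemma 1, equilibria use only such strategies with $S$ and $T$ independent sets, and only such deviations need to be checked. It remains to show that the marginal vectors of random independent sets of size $d$ are exactly the points of $P_d$.

Every such marginal vector lies in $P_d$. For the converse we use Madow's systematic sampling [2]. Given $p\in P_d$, divide a circle of circumference $d$ into consecutive half-open arcs of lengths $p_0,\ldots,p_{n-1}$. Choose $U$ uniformly in $[0,1)$, and select the arcs containing the points $U,U+1,\ldots,U+d-1$. Arc $k$ is selected with probability $p_k$. Two consecutive arcs have total length at most one, so together they contain at most one point. The selected set is therefore independent and has size $d$. ∎

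By linear programming duality [4], $(p,q)\in P_{M-a}\times P_{M-b}$ is an equilibrium pair exactly when there are real numbers $\lambda,\lambda'$ and nonnegative edge vectors $y,y'$ such that, for every $k$,
$$q_k+y_{k-1}+y_k\ge\lambda,\ \text{ with equality if }p_k>0;\qquad y_k>0\Rightarrow p_k+p_{k+1}=1, \tag{A}$$
$$p_k+y'_{k-1}+y'_k\ge\lambda',\ \text{ with equality if }q_k>0;\qquad y'_k>0\Rightarrow q_k+q_{k+1}=1. \tag{B}$$
In that case
$$\omega=\lambda(M-a)-\sum_ky_k=\lambda'(M-b)-\sum_ky'_k. \tag{2}$$

Fix an equilibrium pair and such multipliers. Call edge $k$ *locked* if all six numbers $y_k,y'_k,p_k,p_{k+1},q_k,q_{k+1}$ are positive. The threshold arises because a single locked edge constrains the entire cycle.

**Lemma 3.** *If some edge is locked, then $\Delta\ge0$.*

*Proof.* Let edge $j$ be locked. Adding the equalities in (A) at $j$ and $j+1$, and using $q_j+q_{j+1}=1$, gives $2\lambda\ge1+2y_j$. So $\lambda>1/2$, and likewise $\lambda'>1/2$.

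Call vertex $k$ *high* if $q_k\ge\lambda$ or $p_k\ge\lambda'$. The same equalities show that neither $j$ nor $j+1$ is high.

We will use the implication
$$q_k\ge\lambda,\quad y_k=0,\quad p_{k+1}<1\qquad\Longrightarrow\qquad q_{k+2}\le1-\lambda,\quad y'_{k+1}=0. \tag{3}$$
To prove it, note that $q_{k+1}\le1-\lambda<\lambda$. Condition (A) at $k+1$ gives $y_{k+1}\ge\lambda-q_{k+1}>0$, so $p_{k+2}=1-p_{k+1}>0$. Equality in (A) at $k+2$ now gives
$$q_{k+2}\le\lambda-y_{k+1}\le q_{k+1}\le1-\lambda.$$
Hence $q_{k+1}+q_{k+2}<1$, and $y'_{k+1}=0$. Implication (3) also holds with the players exchanged or with the cycle reversed.

Suppose that $\Delta<0$, say $3a>M$. Then $3\sum_kp_k<n$, so some $k$ satisfies
$$p_{k-1}+p_k+p_{k+1}<1.$$
This forces $y_{k-1}=y_k=0$, and therefore $q_k\ge\lambda$. In particular, $k$ is high and $\lambda\le1$. Applying (3) in both directions gives $y'_{k-2}=y'_{k+1}=0$. Condition (B) at $k-1$ and $k+1$, with equality at $k$, then yields
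$$1>p_{k-1}+p_{k+1}\ge2\lambda'-y'_{k-1}-y'_k=\lambda'+p_k.$$

We now know that a high vertex exists and that $1/2<\lambda,\lambda'\le1$. The rest of the argument uses only these facts and the locked edge, so it is symmetric in the players.

Walk backward from $j$ to the first high vertex $i$. None of $i+1,\ldots,j+1$ is high, and this list includes $i+1$ and $i+2$. By symmetry, assume $q_i\ge\lambda$.

We have $p_{i+1}<\lambda'\le1$. If $y_i>0$, then $p_i=1-p_{i+1}>0$, and equality in (A) at $i$ contradicts $q_i\ge\lambda$. Thus $y_i=0$, and (3) gives $q_{i+2}\le1-\lambda$ and $y'_{i+1}=0$. So edge $i+1$ is not locked, and the list of vertices that are not high also includes $i+3$.

However, $p_{i+2}<\lambda'$ and $y'_{i+1}=0$ force $y'_{i+2}>0$ by (B). Then $q_{i+3}=1-q_{i+2}\ge\lambda$, so $i+3$ is high. This is a contradiction. ∎

Next we show that large denominators require a locked edge.

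**Lemma 4.** *The overlap $\omega$ is rational with denominator at most $8^M\sqrt{2M}$. If no edge is locked, its denominator is at most $8M^2$.*

*Proof.* Introduce an unknown $\tilde\lambda$, an unknown $\tilde q_k$ whenever $q_k>0$, and an unknown $\tilde y_k$ whenever $y_k>0$. Set all other $\tilde q_k$ and $\tilde y_k$ to zero. Consider the following equations, with no sign constraints:
$$
\begin{aligned}
V_k:&\quad \tilde q_k+\tilde y_{k-1}+\tilde y_k-\tilde\lambda=0&&\text{whenever }p_k>0,\\
E_k:&\quad \tilde q_k+\tilde q_{k+1}=1&&\text{whenever }y'_k>0,\\
\Sigma:&\quad \textstyle\sum_k\tilde q_k=M-b.
\end{aligned}
$$
The system is solvable, since $(q,y,\lambda)$ solves it. For any solution, the equalities in (B) and equation (2) give
$$\langle p,\tilde q\rangle=\sum_k(\lambda'-y'_{k-1}-y'_k)\tilde q_k=\lambda'(M-b)-\sum_ky'_k=\omega.$$
Now multiply $V_k$ by $p_k$ and sum. Since $\tilde y_k\ne0$ implies $p_k+p_{k+1}=1$, every solution satisfies
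$$\omega=\tilde\lambda(M-a)-\sum_k\tilde y_k.$$
By Cramer's rule, some solution has all its coordinates in $\delta^{-1}\mathbb Z$, where $\delta$ is a nonzero minor of the coefficient matrix. Thus $\omega\in\delta^{-1}\mathbb Z$, and it suffices to bound the minors.

The rows $V_k$, $E_k$, and $\Sigma$ have Euclidean norms at most $2$, $\sqrt2$, and $\sqrt n$, respectively. Hadamard's inequality gives $|\delta|\le2^{3n/2}\sqrt n=8^M\sqrt{2M}$.

Now assume that no edge is locked. Delete row $\Sigma$ and column $\tilde\lambda$ to obtain a zero-one matrix $K$. Form the bipartite graph joining a row and a column of $K$ when their entry is $1$. All its edges belong to the following patterns:
$$V_k-\tilde q_k,\qquad V_k-\tilde y_k-V_{k+1},\qquad \tilde q_k-E_k-\tilde q_{k+1}.$$
The second pattern is fully present exactly when $y_k,p_k,p_{k+1}>0$. The third is fully present exactly when $y'_k,q_k,q_{k+1}>0$. Since edge $k$ is not locked, at most one of these two is fully present.

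Delete the nodes $\tilde y_k$ and $E_k$ of degree at most one, and contract the edges $V_k-\tilde q_k$. These operations preserve the number of independent cycles, and they leave a subdivision of a subgraph of the $n$-cycle. So the bipartite graph has at most one cycle.

Two perfect matchings differ on a union of cycles, so each subgraph has at most two perfect matchings. Every minor of $K$ therefore has absolute value at most $2$. Row $\Sigma$ and column $\tilde\lambda$ each have at most $n$ nonzero entries, all equal to $\pm1$. Expanding along them gives $|\delta|\le2n^2=8M^2$. ∎

### 3.2 Construction of mixed Nash equilibria

We construct the multipliers first and recover the strategies from them. For an edge vector $Y$, put
$$(LY)_k=Y_{k-1}+2Y_k+Y_{k+1}.$$
Call a pair $(Y,Y')$ of nonnegative edge vectors *balanced* if, for every $k$:

- $Y_{k-1}+Y_k\le1$ and $Y'_{k-1}+Y'_k\le1$;
- $(LY)_k\ge1$, with equality if $Y'_k>0$;
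- $(LY')_k\ge1$, with equality if $Y_k>0$.

The *weight* of the pair is $H=4\sum_kY_k-n$. These conditions do not involve the capabilities, so one balanced pair serves many capability profiles.

**Lemma 5.** *If a balanced pair has weight $H\ge2\max(a,b)$, then*
$$\omega(H):=\frac{M-a-b}{2}-\frac{ab}{H}\in\mathcal V.$$

*Proof.* Since $L$ is symmetric,
$$\sum_kY'_k=\langle Y',LY\rangle=\langle LY',Y\rangle=\sum_kY_k=\frac{n+H}{4}.$$
Define
$$
\begin{aligned}
\lambda&=\frac12+\frac bH,&\qquad y&=\frac{2b}{H}Y,&\qquad q_k&=\lambda-y_{k-1}-y_k,\\
\lambda'&=\frac12+\frac aH,& y'&=\frac{2a}{H}Y',& p_k&=\lambda'-y'_{k-1}-y'_k.
\end{aligned}
$$
Then $q_k\ge1/2-b/H\ge0$, and
$$q_k+q_{k+1}=1+\frac{2b}{H}\big(1-(LY)_k\big)\le1,$$
with equality if $y'_k>0$. Also,
$$\sum_kq_k=\frac n2+\frac{nb}{H}-\frac{b(n+H)}{H}=M-b.$$
The same calculations apply to $p$. Hence $p\in P_{M-a}$, $q\in P_{M-b}$, and conditions (A) and (B) hold. By (2), the overlap is
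$$\Big(\frac12+\frac bH\Big)(M-a)-\frac{b(2M+H)}{2H}=\omega(H).\qquad∎$$

Call a cyclic sequence $r_1,\ldots,r_{2m}$ of nonnegative integers *admissible* if cyclically consecutive terms differ by at most one and $\sum_i(3r_i+4)=n$.

**Lemma 6.** *Every admissible sequence gives a balanced pair of weight*
$$H=\sum_{i=1}^{2m}r_i+\frac49\sum_{i=1}^{2m}2^{-r_i}.$$

*Proof.* Let $v_j=2^{-j}/3$. For $|r-r'|\le1$, put
$$s(r,r')=\frac{2v_r-v_{r'}}{3}\in[0,\,v_r/2].$$
Define a word of length $3r+4$ by
$$W(r,r')=\big(v_0,\,0,\,1-v_0,\ \ v_1,\,0,\,1-v_1,\ \ \ldots,\ \ v_r,\,0,\,1-v_r,\ \ s(r,r')\big),$$
and let $\overleftarrow W(r,r')$ be its reversal. Divide the edges of the cycle into consecutive arcs of lengths $3r_i+4$, and fill arc $i$ as follows.

| | $Y$ | $Y'$ |
|---|---|---|
| $i$ odd | $W(r_i,r_{i+1})$ | $\overleftarrow W(r_i,r_{i-1})$ |
| $i$ even | $\overleftarrow W(r_i,r_{i-1})$ | $W(r_i,r_{i+1})$ |

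Consider a copy of $W(r,r')$ in either vector, read in its own direction. The entry before it is $v_0$, and the entry after it is $s(r',r)$. All entries are nonnegative. Each entry $1-v_j$ has neighbors at most $v_j/2$, and all other entries are at most $1/3$. So adjacent entries sum to at most one.

Applying $L$ gives the following values.

| Position in the word | Value after applying $L$ |
|---|---|
| $1$ | $3v_0=1$ |
| $3j+1$, for $1\le j\le r$ | $(1-v_{j-1})+2v_j=1$ |
| $3j+2$, for $0\le j\le r$ | $v_j+(1-v_j)=1$ |
| $3j+3$, for $0\le j\le r$ | at least $2(1-v_j)>1$ |
| $3r+4$ | $(1-v_r)+2s(r,r')+s(r',r)=1$ |

On the same arc, the other vector is read in the opposite direction. Position $3j+3$ corresponds to its position $3(r-j)+2$, where it is zero. Thus the pair is balanced.

Each triple in a word sums to one, and $s(r,r')+s(r',r)=(v_r+v_{r'})/3$. Therefore
$$\sum_kY_k=\sum_i\Big(r_i+1+\frac{2^{-r_i}}{9}\Big).$$
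Multiplying by four and subtracting $n=\sum_i(3r_i+4)$ gives the stated weight. ∎

**Example 2.** Let $M=7$ and $C_A=C_B=3$. The admissible sequence $(1,1)$ has weight $22/9$. It gives
$$q=\tfrac1{22}(8,14,8,5,17,5,4,18,4,5,17,5,8,14),$$
and $p$ is $q$ rotated by seven places. The overlap is $23/11$.

### 3.3 Mixed Capability Transfer Function of MGMG

Lemma 2 gives the expression for $F$. We now prove the numbered parts of Theorem 1.

**All values of $\Delta$.** Overlaps are nonnegative. Choosing $S$ among the even vertices and $T$ among the odd vertices gives an equilibrium with overlap zero.

The constant vector with entries $(M-a)/n$ belongs to $P_{M-a}$. Its inner product with every $q\in P_{M-b}$ is $(M-a)(M-b)/n$, so no equilibrium has a larger overlap. The two constant vectors form an equilibrium pair that attains this value.

Lemma 4 gives the bound on $D$. Since $\mathcal V\subseteq[0,M/2]$, the set $\mathcal V$ is finite and $|\mathcal V|=O(MD^2)$.

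**The case $\Delta<0$.** By Lemma 3, no edge is locked. Lemma 4 gives $D\le8M^2$, and hence $|\mathcal V|=O(M^5)$.

**The case $\Delta\ge12$.** Suppose that a positive integer $m$ satisfies
$$m\equiv M\pmod3,\qquad 4m\le\Delta. \tag{4}$$
Then $R=(2M-8m)/3$ is an integer and $R\ge2\max(a,b)$. Any cyclic sequence of $2m$ nonnegative integers with sum $R$ and consecutive differences at most one is admissible. For every such sequence, Lemmas 5 and 6 give
$$\omega\Big(R+\frac49\sum_i2^{-r_i}\Big)\in\mathcal V. \tag{5}$$

*A large denominator.* Choose $m\in\{1,2,3\}$ satisfying (4). Let
$$r=\left\lfloor\frac{R}{2m}\right\rfloor>\frac M9-\frac73,$$
and choose $r_i\in\{r,r+1\}$ with sum $R$. The weight in (5) is $R+\varepsilon$, where $0<\varepsilon\le\frac83\,2^{-r}$. Since $ab\le R^2/4$,
$$0<\omega(R+\varepsilon)-\omega(R)=\frac{ab\,\varepsilon}{R(R+\varepsilon)}\le\frac\varepsilon4.$$
The denominator of $\omega(R)$ divides $2R$, and that of $\omega(R+\varepsilon)$ is at most $D$. The difference is therefore at least $1/(2RD)$. Using $R\le2M/3$, we obtain
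$$D\ge\frac{2}{R\varepsilon}\ge\frac{9\cdot2^r}{8M}\ge\frac{2^{M/9}}{5M}.$$

*Many payoffs.* Let $x=\min(\Delta/8,\sqrt{M/3})$. If $x<8$, the two extreme values already give $|\mathcal V|\ge2>2^{x-7}$.

Otherwise, choose an integer $g\in(x-6,\,x-3]$ with $2g+5\equiv M\pmod3$, and put $m=2g+5$. Then $g>2$ and $4m=8g+20\le\Delta$, so (4) holds. Moreover,
$$2M\ge6(g+3)^2\ge6(g+1)^2+8m,$$
so $R\ge2(g+1)^2$. Division with remainder gives integers $h\ge0$ and $\sigma$ with
$$R=2(g+1)^2+2mh+\sigma,\qquad 0\le\sigma\le4g+9\le6(g+1).$$
Fix six integers in $[h,\,h+g+1]$ whose sum is $6h+\sigma$. For each $\beta\in\{0,1\}^g$, form a multiset containing:

- these six integers;
- two copies of each of $h,h+1,\ldots,h+g+1$;
- for each $1\le j\le g$, the pair $\{h+j,\,h+j\}$ if $\beta_j=0$, or the pair $\{h+j-1,\,h+j+1\}$ if $\beta_j=1$.

The multiset has $4g+10=2m$ elements, and their sum is
$$2mh+\sigma+(g+1)(g+2)+g(g+1)=R.$$
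List one copy of each value in increasing order, followed by all remaining elements in decreasing order. Every value from $h$ to $h+g+1$ occurs in both lists, so the resulting cyclic sequence is admissible.

Replacing $\{c,c\}$ by $\{c-1,c+1\}$ increases $\sum_i2^{-r_i}$ by $2^{-c-1}$. Thus this sum equals a number independent of $\beta$ plus
$$\sum_{j=1}^g\beta_j\,2^{-h-j-1}.$$
Different vectors $\beta$ therefore give different weights. Since $ab>0$, the function $\omega(H)$ is strictly increasing, and (5) gives $|\mathcal V|\ge2^g>2^{x-6}$. This completes the proof of Theorem 1. ∎

**Remaining cases.** Well below the threshold, our bounds place $|\mathcal V|$ between $2^{\Omega(\sqrt M)}$ and $2^{O(M)}$, and we do not determine the correct exponent. For $0\le\Delta<12$, only part 1 of Theorem 1 applies. We do not treat even capabilities, for which the two ends of the layout no longer combine into one block as in Lemma 1.
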